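\documentclass[reprint,aps,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}

\begin{document}
\title{A speed limit for certifying entanglement from drifting quantum sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adaptive witness can show that a drifting source prepares entangled states even when its time average is separable. Its error bars are valid for every source, but validity does not ensure that anything will be certified. We determine exactly how much drift certification can tolerate. For trajectories with entropy $h$ per round, the largest entangled fraction that can always be certified is given by a single-round formula. It vanishes when $h$ reaches the least accessible information of an ensemble of source states with a separable average. Adaptive single-copy witnesses attain the formula, and no protocol with a quantum memory sublinear in the number of rounds exceeds it. For Bell pairs with drifting local frames, the fraction is exactly $\max\{0,1-h/(1-\log2)\}$. For maximally entangled states of large local dimension $d$, the speed limit saturates at $1-\gamma\approx0.42$ nats per round, with $\gamma$ Euler's constant, whereas an unlimited memory raises it to $\log d$. For noisy states with maximally mixed marginals, the limit is at most the purity and can be exponentially small in the number of qubits.
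\end{abstract}
\maketitle

\section{Introduction}

Certifying that a source produces entanglement is a basic step in operating a quantum device~\cite{guhne2009}. Real sources drift~\cite{proctor2020}, and an uncontrolled phase is enough to make their time-averaged state separable. A fixed witness then detects nothing, however good the individual preparations are.

Zambrano recently showed how classical shadows~\cite{huang2020} can overcome this obstacle~\cite{zambrano2026}. The witness for each round is chosen from earlier outcomes, and a martingale inequality turns the data into a lower bound on the fraction of preparations that were entangled. The bound is valid even if the source depends arbitrarily on the past. In simulations of a Bell source with a slowly rotating phase, it certified about $80\%$ of the preparations.

A valid bound can nevertheless be zero. The witness must follow the source using the same measurements that test it, and a sufficiently erratic source will escape. When this happens, one would like to know whether a better tracking rule, a different measurement, or a quantum memory would have succeeded.

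We therefore ask: \emph{how much drift can entanglement certification tolerate, and do adaptive witnesses reach the limit?}

We answer both questions exactly, with drift measured by the entropy $h$ per round of the trajectory. The entangled fraction that can be certified for every such drift is a convex function $F(h)$ defined by a single-round optimization. It reaches zero at the speed limit
\begin{align}
 h_{\mathrm c}=\min\{I(\mu):\bar\mu\text{ is separable}\}.
 \label{eq:intro}
\end{align}
Here $\mu$ is an ensemble of states that the source can prepare, $\bar\mu$ is its average, and $I(\mu)$ is its accessible information. Adaptive witnesses attain $F(h)$ without quantum memory. No protocol that stores $o(N)$ qubits during $N$ rounds does better, even if it knows the law of the drift.

We evaluate the limit for drifting local reference frames. It equals $1-\log2$ nats per round for Bell pairs. For maximally entangled states it tends to $1-\gamma$ as the dimension grows, so arbitrarily strong entanglement can be hidden by less than one bit of drift per round. Noise lowers the limit to the order of the purity. For $n$ Bell pairs of visibility $0.9$, it is $\Theta(0.8575^n)$, while an experimenter who can store every preparation tolerates at least $0.34\,n$.

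Several lines of work lead to this question. Martingale and spot-checking methods establish valid certificates without independence~\cite{dirkse2020,zambrano2026,navarro2026,zhang2026}. Other results extend learning and testing guarantees to a conditional test state or to the time-averaged state~\cite{fawzi2024,depalma2025}. A price-dependent speed limit for monitoring a network link has been derived for a Gaussian drift model~\cite{probe2026}. To our knowledge, the optimal certifiable fraction under drift was not known, even for Bell pairs.

On the information-theoretic side, our achievability argument follows the logic of data-rate theorems in control~\cite{tatikonda2004}. The converse extends soft covering, in which a random list of inputs imitates a product distribution. The classical theorem treats one fixed measurement~\cite{wyner1975,han1993}. The quantum theorem treats all collective measurements, at the Holevo rate~\cite{ahlswede2002}. We show that the accessible information suffices against all adaptive observers with sublinear memory at once. The proof combines a net argument, as in data locking~\cite{hayden2004}, with a R\'enyi form of the additivity of accessible information~\cite{divincenzo2002}. The constant $1-\gamma$ is the maximal subentropy of Jozsa, Robb, and Wootters~\cite{jozsa1994}. Advantages of quantum memory for identical copies are studied in Refs.~\cite{chen2021,arunachalam2026}.

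Section~\ref{sec:model} defines sources, protocols, and certificates. Section~\ref{sec:limit} presents the speed limit and extends it to slowly changing sources and unknown drift laws. Section~\ref{sec:frames} treats drifting local frames, and Sec.~\ref{sec:discussion} concludes. The appendices contain the proofs.

\section{Sources, protocols, and certificates}
\label{sec:model}

\subsection{Certificates for history-dependent sources}

We use the source model of Ref.~\cite{zambrano2026}. In round $t=1,\ldots,N$, the source delivers a fresh $D$-dimensional system in a state $\rho_t$. This state is determined by the history $\mathcal F_{t-1}$, which contains earlier settings and outcomes and any hidden classical variables of the source. The quantity to be certified is
\begin{align}
 f_N=\frac1N\sum_{t=1}^Ng(\rho_t),
\end{align}
where $g$ is a lower semicontinuous function from states to $[0,1]$. Our main example is $g(\rho)=\mathbf1\{\rho\text{ is entangled}\}$, for which $f_N$ is the entangled fraction. Other choices give averages of normalized entanglement measures or of other resources.

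The experimenter has a class $\mathcal M$ of finite-outcome positive operator-valued measures (POVMs), at least one of which is informationally complete (IC). A memoryless protocol selects a POVM from $\mathcal M$ in each round, using earlier outcomes and randomness. A fixed shadow measurement corresponds to a class with one element.

When $\mathcal M$ contains all POVMs, we also allow a quantum memory of dimension $Q$. Each round then applies an arbitrary instrument to the memory and the new system, keeps a $Q$-dimensional output, and records a classical outcome. The memory may stay coherent throughout and is measured at the end. Classical storage and computation are unrestricted.

A \emph{certificate} is an output $L_N\in[0,1]$ satisfying
\begin{align}
 \mathbb P(L_N\leq f_N)\geq1-\delta
 \label{eq:valid}
\end{align}
for every history-dependent source. In asymptotic statements, $\delta=\delta_N$ is any sequence with $\delta_N\to0$ and $\log(1/\delta_N)=o(N)$. Logarithms are natural.

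\subsection{Drift and its entropy}

Let $\mathcal S$ be a compact set of states that the working device can prepare, such as the Bell states with all possible phases. A \emph{drift of rate at most $h$} is a finitely supported distribution over trajectories in $\mathcal S^N$ whose Shannon entropy satisfies
\begin{align}
 H(\rho_1,\ldots,\rho_N)\leq hN.
\end{align}
Entropy counts only the unpredictable part of the motion. A rotation at a known frequency has $h=0$, and a witness can follow it however fast it is.

The value that can be certified for all such drifts is
\begin{align}
 F_N(h)=\inf_{\text{drifts}}\ \sup_{\text{protocols}}\ \E[L_N].
 \label{eq:operational}
\end{align}
The protocol may be tailored to the law of the drift. It must still satisfy Eq.~\eqref{eq:valid} for every source, so a wrong model cannot invalidate the certificate.

\subsection{Witnesses and accessible information}

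We call a Hermitian operator $O$ a \emph{witness} if $\tr(\tau O)\leq g(\tau)$ for all states $\tau$. The best witness value for a known state $\sigma$ is
\begin{align}
 w(\sigma)=\sup_O\tr(\sigma O)
 =\min_{\sigma=\sum_ip_i\tau_i}\sum_ip_i\,g(\tau_i),
 \label{eq:weight}
\end{align}
by the usual convex duality~\cite{brandao2005,guhne2007}. For the entangled fraction, $w(\sigma)$ is the Lewenstein--Sanpera weight~\cite{lewenstein1998}. This is the least $p$ such that $\sigma=(1-p)\sigma_{\mathrm s}+p\tau$ with $\sigma_{\mathrm s}$ separable and $\tau$ a state.

An \emph{ensemble} $\mu$ is a probability measure on $\mathcal S$, with average state $\bar\mu$. Let $I(\mu,E)$ be the mutual information between a state drawn from $\mu$ and the outcome of a POVM $E$ applied to it. The information accessible with $\mathcal M$ is
\begin{align}
 I(\mu)=\sup_{E\in\mathcal M}I(\mu,E).
\end{align}

\section{The speed limit}
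\label{sec:limit}

\subsection{The optimal certified fraction}

Before each round, the experimenter's knowledge of the next state is an ensemble $\mu$. A witness can earn $w(\bar\mu)$ in that round, and a measurement can reveal $I(\mu)$ nats about the trajectory. At most $hN$ nats can be revealed in total. This suggests defining
\begin{align}
 F(h)=\inf\Big\{\sum_ia_i\,w(\bar\mu_i):\ \sum_ia_i\,I(\mu_i)\leq h\Big\},
 \label{eq:F}
\end{align}
where the infimum is over finitely many ensembles $\mu_i$ with probabilities $a_i$. Our main result is that this accounting is exact.

\begin{theorem}
\label{thm:main}
Fix $\mathcal S$, $g$, and $\mathcal M$. If $\mathcal M$ contains all POVMs, allow a quantum memory with $\log Q=o(N)$. Then, for every $h>0$,
\begin{align}
 \lim_{N\to\infty}F_N(h)=F(h).
\end{align}
The limit is attained by memoryless protocols that estimate an adaptively chosen witness. It cannot be exceeded even if Eq.~\eqref{eq:valid} is required only for sources with independent rounds.
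\end{theorem}

The proof is in App.~\ref{app:main}. The main difficulty is the converse, because a protocol may exploit correlations among many rounds and adapt its measurements to the drift law. The following lemma, proved in App.~\ref{app:hiding}, gives one drift that defeats all such protocols.

\begin{lemma}
\label{lem:hiding}
Let $\mu$ be an ensemble, $c\geq0$, and $R>I(\mu)+2c$. There is $a>0$ such that the following holds for all large $b$. Draw a list of $\lfloor e^{Rb}\rfloor$ trajectories independently from $\mu^{\otimes b}$, and let $\omega$ be the uniform mixture of the corresponding product states. With probability at least $1-e^{-ab}$ over the list, every $b$-round protocol with $Q\leq e^{cb}$ has outcome distributions on $\omega$ and $\bar\mu^{\otimes b}$ within total variation distance $e^{-ab}$.
\end{lemma}

The protocol in Lemma~\ref{lem:hiding} may depend on the list. If $\bar\mu$ is separable, it cannot tell the drifting source from one that never produces entanglement.

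\begin{corollary}
\label{cor:threshold}
For the entangled fraction, $F(h)>0$ exactly when $h<h_{\mathrm c}$, with $h_{\mathrm c}$ given by Eq.~\eqref{eq:intro} and $h_{\mathrm c}=\infty$ if no ensemble has a separable average. With a memory of dimension $e^{cN}$, one still has $F_N(h)\to0$ for $h>h_{\mathrm c}+2c$.
\end{corollary}

\subsection{Slowly changing sources}

The trajectories of Lemma~\ref{lem:hiding} typically change in every round. Rapid change is unnecessary when the source has many parameters. Consider a multiplexed source that emits into one of $m$ modes at random,
\begin{align}
 \rho=\frac1m\sum_{j=1}^m|j\rangle\langle j|\otimes\rho^{(j)},
 \qquad\rho^{(j)}\in\mathcal S,
 \label{eq:multiplex}
\end{align}
where one party holds the mode label $j$.

\begin{corollary}
\label{cor:slow}
Let $F$ be the function~\eqref{eq:F} for the entangled fraction, the set $\mathcal S$, and all POVMs. Let $b=o(N)$ with $b/\log N\to\infty$, let $m\geq N^3$, and let $\log Q=o(b)$. For the sources~\eqref{eq:multiplex}, $F_N(h)\to F(h)$ for every $h>0$, even if the drift must keep the state fixed during consecutive blocks of $b$ rounds.
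\end{corollary}

\subsection{Certification without a drift model}

With a fixed shadow measurement and a stationary drift, the experimenter need not know the drift law. We can also give the optimal value for each individual source. Let $k_t$ be the outcome in round $t$, and let
\begin{align}
 \sigma_\star=\E[\rho_0\mid k_{-1},k_{-2},\ldots]
\end{align}
be the prediction of a preparation from the infinite past.

\begin{theorem}
\label{thm:universal}
Suppose that one fixed IC POVM is measured in every round. For every stationary sequence of states generated independently of the measurements, every certificate satisfies
\begin{align}
 \limsup_{N\to\infty}\E[L_N]\leq\E[w(\sigma_\star)].
\end{align}
There is one adaptive witness rule, independent of the source, for which $\E[L_N]\to\E[w(\sigma_\star)]$. If the sequence takes finitely many values in $\mathcal S$ and has entropy rate at most $h$, with $h>0$, this limit is at least $F(h)$.
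\end{theorem}

The proof in App.~\ref{app:universal} uses the strategy of universal prediction~\cite{algoet1994}. The theorem shows that the adaptive witnesses of Ref.~\cite{zambrano2026} are asymptotically optimal once the tracking rule is suitably chosen. No nonlinear or retrospective analysis of the same data certifies more.

\section{Drifting local frames}
\label{sec:frames}

From now on, $f_N$ is the entangled fraction and $\mathcal M$ contains all POVMs unless stated otherwise. The source prepares a state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$, and its local frames drift:
\begin{align}
 \mathcal S_\rho=\{(U\otimes V)\rho(U\otimes V)^\dagger:U,V\in\mathrm U(d)\}.
\end{align}
The results of this section are proved in App.~\ref{app:frames}.

\subsection{Bell pairs}

Let $|\Phi_\phi\rangle=(|00\rangle+e^{i\phi}|11\rangle)/\sqrt2$.

\begin{theorem}
\label{thm:bell}
Let $\mathcal S$ be the set of all maximally entangled two-qubit states, or its subset $\{\Phi_\phi\}$. Then
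\begin{align}
 F(h)=\max\Big\{0,\,1-\frac{h}{1-\log2}\Big\}.
\end{align}
For $\{\Phi_\phi\}$, local measurements attain this value.
\end{theorem}

The limit is thus $1-\log2\approx0.307$ nats per round, and one drifting phase is already as harmful as arbitrary local rotations.

The choice of measurement matters. For the states $\{\Phi_\phi\}$ and the uniform local Pauli measurement used in Ref.~\cite{zambrano2026}, the limit drops to
\begin{align}
 h_{\mathrm c}=\frac49\Big[\log2-H_2\Big(\frac12+\frac1{2\sqrt2}\Big)\Big]\approx0.123,
 \label{eq:pauli}
\end{align}
where $H_2$ is the binary entropy.

\subsection{High dimension, noise, and quantum memory}

\begin{theorem}
\label{thm:frames}
Let $\rho$ have maximally mixed marginals and von Neumann entropy $S(\rho)$, and let $\mathcal S=\mathcal S_\rho$.

(i) The speed limit satisfies
\begin{align}
 \tfrac16\tr(\rho^2)-\tfrac1d\leq h_{\mathrm c}\leq\tr(\rho^2).
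\end{align}

(ii) If $\rho$ is pure, then
\begin{align}
 1-\frac{h+1/d}{1-\gamma}\leq F(h)\leq\max\Big\{0,\,1-\frac{h}{1-\gamma}\Big\}.
\end{align}

(iii) With unlimited quantum memory,
\begin{align}
 \liminf_{N\to\infty}F_N(h)\geq1-\frac{h+S(\rho)}{\log d}.
\end{align}
For pure $\rho$, the limit equals $\max\{0,1-h/\log d\}$.
\end{theorem}

Without extensive memory, the tolerable drift is set by the purity. With unlimited memory, it is at least the coherent information $\log d-S(\rho)$.

For example, take $n$ copies of $v|\Phi_0\rangle\langle\Phi_0|+(1-v)\id/4$ with $v=0.9$, and let each party's $n$-qubit frame drift. The purity is $0.8575^n$, and the coherent information exceeds $0.34\,n$. An exponentially small entropy rate can therefore hide an extensive amount of entanglement from every observer with sublinear memory.

\subsection{Finite runs and continuous drift}

For pure states, the bound in Theorem~\ref{thm:frames}(ii) is approached after a number of rounds independent of the dimension. It also extends to continuous drifts, which have infinite entropy but can be described approximately.

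\begin{theorem}
\label{thm:finite}
Let $\psi_1,\ldots,\psi_N$ be a random trajectory of pure states with known law, each with squared overlap at most $\epsilon$ with every product state. Suppose that a function $Z$ of the trajectory has entropy at most $hN$ and determines pure states $\tilde\psi_t$ with
\begin{align}
 \frac1N\sum_{t=1}^N\E\big[1-|\langle\psi_t|\tilde\psi_t\rangle|^2\big]\leq\Delta.
\end{align}
Then, for every $\theta\in(0,1)$, measurements in Haar-random bases give a certificate with
\begin{align}
 \E[L_N]\geq1-\frac{h+\Delta+\theta}{1-\gamma}-\frac\epsilon\theta
 -\sqrt{\frac{24\log(2/\delta)}{\theta N}}-\delta.
\end{align}
\end{theorem}

The witness is explicit. It is $\Pi_t-(\epsilon/\theta)\id$, where $\Pi_t$ projects onto the eigenvectors of the predicted state with eigenvalues at least $\theta$.

As an illustration, let the phases of $d^{-1/2}\sum_je^{i\phi_j}|jj\rangle$ start at zero and take independent Gaussian steps of variance $\Gamma\leq1$. Every $T=\lceil\sqrt{d/\Gamma}\rceil$ rounds, record each phase to precision $\sqrt{\Gamma T}$. Each update costs $O(1)$ nats per phase, so $h=O(d/T)$ and $\Delta=O(\Gamma T)$ are both $O(\sqrt{d\Gamma})$. For large $d$ and $N$, almost all preparations are certified when $\Gamma\ll1/d$.

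\section{Discussion and conclusions}
\label{sec:discussion}

We have determined the largest trajectory average that can be certified under a drift of given entropy rate. A round whose predicted state is separable certifies nothing, but it can reveal at least $h_{\mathrm c}$ nats about the trajectory. A drift with less entropy cannot keep the prediction separable for long. A drift with more entropy can imitate a separable source against every observer with sublinear quantum memory.

The adaptive-witness framework is therefore optimal, and its remaining freedom lies in the measurement. For the drifting Bell phase, replacing random Pauli bases by random equatorial bases multiplies the tolerable rate by about $2.5$. Any further gain requires a memory that grows linearly with the run.

The function $F(h)$ is a worst-case value. A particular drift can be easier, as quantified by Theorem~\ref{thm:universal}. Our protocols compute posterior distributions or optimize over witnesses, and we make no claim of computational efficiency. For unlimited memory we obtained the exact curve only for maximally entangled states. It remains open whether the general answer is Eq.~\eqref{eq:F} with the Holevo information in place of $I(\mu)$.

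\appendix

\section{Notation and preliminaries}
\label{app:prelim}

The set $\{(\tau,x):g(\tau)\leq x\leq1\}$ is compact, and so is its convex hull. The minimum in Eq.~\eqref{eq:weight} is therefore attained by a finite decomposition and is a convex, lower semicontinuous function of $\sigma$. Such a function is the supremum of its affine minorants, which proves Eq.~\eqref{eq:weight}.

Let $\mathcal O_B$ be the compact convex set of witnesses with operator norm at most $B$, and let $w_B(\sigma)=\max_{O\in\mathcal O_B}\tr(\sigma O)$. The functions $w_B$ are continuous and nonnegative, and they increase pointwise to $w$.

Write $\varphi(x)=x\log x$. For a POVM $E=\{E_k\}$, put $q_k=\tr(\bar\mu E_k)$ and $r_k(\rho)=\tr(\rho E_k)/q_k$, omitting outcomes with $q_k=0$. Then
\begin{align}
 I(\mu,E)=\sum_kq_k\,\E_{\rho\sim\mu}\,\varphi(r_k(\rho)).
 \label{eq:info}
\end{align}
The set of ensembles is weakly compact. The function $I(\mu,E)$ is continuous on it, being the entropy of the mean outcome distribution minus the mean entropy. Hence $I(\mu)$ is lower semicontinuous. Also $I(\mu)\leq\log D$ by Holevo's bound.

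The function $F$ is finite, convex, and nonincreasing on $[0,\infty)$. It is therefore continuous at each $h>0$ and has a supporting line there, with slope $-\lambda\leq0$. Since $w(\bar\mu)\geq F(I(\mu))$, every ensemble satisfies
\begin{align}
 w(\bar\mu)+\lambda I(\mu)\geq F(h)+\lambda h.
 \label{eq:support}
\end{align}

Finally, suppose that predictable witnesses $O_t$ have estimators $|X_t|\leq C$ with $\E[X_t\mid\mathcal F_{t-1}]=\tr(\rho_tO_t)$. Let $\bar X_N$ be their mean. By the Azuma--Hoeffding inequality,
\begin{align}
 \bar X_N-C\sqrt{2\log(1/\delta)/N}
 \label{eq:azuma}
\end{align}
exceeds $f_N$ with probability at most $\delta$. Clipping it to $[0,1]$ gives a certificate and lowers its expectation by at most $C\delta$.

\section{Proof of Lemma~\ref{lem:hiding}}
\label{app:hiding}

Set $\sigma=\bar\mu$ and $J=\lfloor e^{Rb}\rfloor$, and choose
\begin{align}
 I(\mu)<R'<R''<R-2c.
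\end{align}
For $s\in(0,1]$, put $p=1+s$. For a positive operator $E$ on $b$ systems, define
\begin{align}
 Z_E=\tr[E(\rho_1\otimes\cdots\otimes\rho_b)],
 \quad y_b(E)=(\E Z_E^p)^{1/p},
\end{align}
with the $\rho_t$ drawn independently from $\mu$. We first bound the sum of $y_b$ over the outcomes of a protocol. We then show that no outcome is much less likely under $\omega$ than under $\sigma^{\otimes b}$.

\subsection{A multiplicative moment bound}

Let $C_p=\sup_{E\in\mathcal M}\sum_ky_1(E_k)$. Almost every $\rho\sim\mu$ is supported inside the support of $\sigma$. Hence $r_k(\rho)\leq A$ for every POVM, where $1/A$ is the smallest nonzero eigenvalue of $\sigma$. Taylor's theorem in $s$ gives
\begin{align}
 r^{1+s}\leq r+s\varphi(r)+C_As^2\qquad(0\leq r\leq A),
\end{align}
with $C_A$ depending only on $A$. By Jensen's inequality and Eq.~\eqref{eq:info},
\begin{align}
 \sum_ky_1(E_k)&\leq\Big(\sum_kq_k\,\E r_k^p\Big)^{1/p}\notag\\
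 &\leq\big(1+sI(\mu)+C_As^2\big)^{1/p}.
\end{align}
Fix $s$ with $I(\mu)+C_As\leq R'$. Then $C_p\leq e^{sR'/p}$.

We claim that the effects of every $b$-round protocol satisfy
\begin{align}
 \sum_ky_b(E_k)\leq C_p^b.
 \label{eq:tensor}
\end{align}
We may condition on the protocol's random choices. For a memoryless protocol, each effect is then a tensor product, and $y_b$ factorizes. Summing over the last outcome, then the preceding one, and so on, proves the claim.

If $\mathcal M$ contains all POVMs, Eq.~\eqref{eq:tensor} holds for every POVM on $b$ systems. To see this, let $G(P)$ be the supremum of $\sum_ky_1(P_k)$ over finite decompositions $P=\sum_kP_k$ into positive operators. It is positively homogeneous and superadditive, hence concave, and $0\leq G(P)\leq\tr P$. Let $Y$ be a supergradient at the interior point $\id$. Homogeneity gives $\tr Y=G(\id)=C_p$, and therefore
\begin{align}
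 y_1(P)\leq G(P)\leq\tr(PY)\qquad(P\geq0).
 \label{eq:dual}
\end{align}
In particular, $Y\geq0$.

Now fix $\rho_1,\ldots,\rho_{b-1}$ and apply Eq.~\eqref{eq:dual} to the positive operator that $E$ induces on the last system. Raising to the power $p$ and averaging gives
\begin{align}
 y_b(E)\leq y_{b-1}\big(\tr_b[E(\id\otimes Y)]\big).
\end{align}
The argument on the right is positive. Iterating yields $y_b(E)\leq\tr(EY^{\otimes b})$, and summing over a POVM proves Eq.~\eqref{eq:tensor}.

\subsection{A single effect}

Let $\Lambda=e^{R''b/p}$. Fix $E\geq0$ with $y=y_b(E)>0$, and put $T=\min\{Z_E,\Lambda y\}$. Then
\begin{align}
 \E T&\geq\E Z_E-\frac{\E Z_E^p}{(\Lambda y)^s}
 =\tr(E\sigma^{\otimes b})-\Lambda^{-s}y,\\
 \E T^2&\leq(\Lambda y)^{1-s}\,\E Z_E^p=\Lambda^{1-s}y^2.
\end{align}
The quantity $\tr(E\omega)$ is at least the mean of $J$ independent copies of $T$. Since $T\geq0$, the inequality $e^{-x}\leq1-x+x^2/2$ and Chernoff's method show that this mean falls below $\E T-u$ with probability at most $\exp[-Ju^2/(2\E T^2)]$. Taking $u=\Lambda^{-s}y$ gives
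\begin{align}
 \tr(E\omega)\geq\tr(E\sigma^{\otimes b})-2\Lambda^{-s}y_b(E),
 \label{eq:onesided}
\end{align}
except with probability $\exp(-Je^{-R''b}/2)$. If $y=0$, Eq.~\eqref{eq:onesided} holds trivially.

\subsection{All protocols at once}

Attach a $D$-dimensional ancilla to each system. Consider unit vectors $v$ on these $b$ enlarged systems with Schmidt rank at most $Q$ across every cut between consecutive rounds. Let $\mathcal E_Q$ be the set of their reduced states on the original systems.

Effects of memoryless protocols are multiples of elements of $\mathcal E_1$. For a protocol with memory, refine every instrument into single Kraus operators, the initial memory into pure states, and the final measurement into rank-one effects. Refinement cannot decrease total variation distance. Each effect is then a multiple of $|v\rangle\langle v|$, where $v$ is a matrix product vector whose bonds are the memory. It is thus a multiple of an element of $\mathcal E_Q$.

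Successive Schmidt decompositions write each such unit vector as
\begin{align}
 v=(\id\otimes\langle0|)V_b\cdots V_1|0\rangle,
\end{align}
with contractions $V_t:\mathbb C^Q\to\mathbb C^{D^2}\otimes\mathbb C^Q$~\cite{schon2005}. These contractions have an operator-norm $\xi$-net of size at most $(3/\xi)^{2D^2Q^2}$. If two vectors have the same nearest net point for every $V_t$, they differ by at most $2b\xi$. Their reduced states then differ by at most $4b\xi$ in trace norm.

Choose $4b\xi=(eD)^{-b}$ and keep one element of $\mathcal E_Q$ for each sequence of net points that occurs. This gives an $(eD)^{-b}$-net of $\mathcal E_Q$ with $\exp[O(b^2Q^2)]$ elements, where the constant depends on $D$. For $Q=\lfloor e^{cb}\rfloor$, Eq.~\eqref{eq:onesided} fails somewhere on the net with probability at most
\begin{align}
 \exp\Big[O(b^2e^{2cb})-\tfrac14e^{(R-R'')b}\Big].
\end{align}
This is doubly exponentially small because $R-R''>2c$.

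Suppose that it holds on the whole net. The functions $\tr(E\omega)$, $\tr(E\sigma^{\otimes b})$, and $y_b(E)$ are homogeneous and $1$-Lipschitz in trace norm. Every positive multiple $E$ of an element of $\mathcal E_Q$ therefore satisfies
\begin{align}
 \tr[E(\sigma^{\otimes b}-\omega)]\leq2\Lambda^{-s}y_b(E)+4(eD)^{-b}\tr E.
\end{align}
Total variation distance is the sum of the positive parts of the left side over all outcomes. By Eq.~\eqref{eq:tensor} and $\sum_k\tr E_k=D^b$, it is at most
\begin{align}
 2e^{-s(R''-R')b/p}+4e^{-b}.
\end{align}
Any $0<a<\min\{1,s(R''-R')/p\}$ completes the proof.

\section{Proof of Theorem~\ref{thm:main} and its corollaries}
\label{app:main}

\subsection{Achievability}

Fix $h>0$, take $\lambda$ from Eq.~\eqref{eq:support}, and let $\eta\in(0,1)$. The ensembles satisfying
\begin{align}
 w_B(\bar\mu)+\lambda I(\mu)>F(h)+\lambda h-\eta
 \label{eq:uniform}
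\end{align}
form an open set. These sets increase with $B$ and together cover all ensembles. By compactness, one finite $B$ works for every $\mu$.

Given a drift law, let $\mu_t$ be the posterior distribution of $\rho_t$ given the record $k_{<t}$, which includes the settings. On records of probability zero, choose $\mu_t$ arbitrarily. Select $O_t\in\mathcal O_B$ attaining $w_B(\bar\mu_t)$, and $E^{(t)}\in\mathcal M$ with $I(\mu_t,E^{(t)})\geq I(\mu_t)-\eta$.

With probability $1-\eta$, measure $E^{(t)}$ and set $X_t=0$. Otherwise, measure a fixed IC POVM with unbiased snapshots $\hat\rho_k$ and set $X_t=\tr(\hat\rho_{k_t}O_t)/\eta$. For every source, $X_t$ is conditionally unbiased and bounded by a constant independent of $N$ and of the drift law. Equation~\eqref{eq:azuma} therefore gives a certificate with $\E[L_N]\geq\E[\bar X_N]-o(1)$.

Now let the source follow the drift law. Then $\E[X_t]=\E[w_B(\bar\mu_t)]$. Given $k_{<t}$, the outcome $k_t$ depends on the trajectory only through $\rho_t$. The chain rule gives
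\begin{align}
 hN&\geq I(\rho_1,\ldots,\rho_N;k_1,\ldots,k_N)\notag\\
 &=\sum_tI(\rho_t;k_t\mid k_{<t})\notag\\
 &\geq(1-\eta)\sum_t\big(\E[I(\mu_t)]-\eta\big).
 \label{eq:chain}
\end{align}
Averaging Eq.~\eqref{eq:uniform} over rounds and records yields
\begin{align}
 \E[\bar X_N]\geq F(h)+\lambda h-\eta-\lambda\Big(\frac h{1-\eta}+\eta\Big),
\end{align}
uniformly over drifts. Letting $N\to\infty$ and then $\eta\to0$ proves $\liminf F_N(h)\geq F(h)$.

\subsection{Converse}

Fix $0<h'<h$ and $\eta>0$. Choose ensembles $\mu_i$ and probabilities $a_i>0$ with
\begin{align}
 \sum_ia_iI(\mu_i)\leq h',\quad\sum_ia_iw(\bar\mu_i)\leq F(h')+\eta.
\end{align}
Divide the run into consecutive segments of lengths $b_i=a_iN+O(1)$. For segment $i$, fix a list satisfying Lemma~\ref{lem:hiding} with $R_i=I(\mu_i)+(h-h')/2$ and $c=(h-h')/8$. For large $N$, the memory satisfies $Q\leq e^{cb_i}$.

The drift chooses one trajectory uniformly from each list, independently across segments. Its entropy is at most $\sum_iR_ib_i$, which is below $hN$ for large $N$.

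We compare it with a source whose rounds are independent. In segment $i$, this source draws each state from a decomposition of $\bar\mu_i$ that attains Eq.~\eqref{eq:weight}. Its outcome distribution is that of $\bigotimes_i\bar\mu_i^{\otimes b_i}$, and
\begin{align}
 \E[f_N]\leq F(h')+\eta+o(1).
\end{align}
Validity gives $\E[L_N]\leq\E[f_N]+\delta$ for this source.

Pass from the drift to the independent source one segment at a time. While segment $i$ is replaced, the others are in fixed states independent of it. Earlier segments only prepare a random record and memory state, and later segments only implement a final measurement and randomization. Lemma~\ref{lem:hiding} thus bounds the change in the distribution of the full record by $o(1)$. The number of segments is fixed, so under the drift every protocol has
\begin{align}
 \E[L_N]\leq F(h')+\eta+o(1).
\end{align}
Letting $\eta\to0$ and $h'\to h$ proves the theorem.

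\subsection{Proof of Corollary~\ref{cor:threshold}}

The minimum in Eq.~\eqref{eq:intro} is attained when finite, by compactness and lower semicontinuity. Hence $F(h)=0$ for $h\geq h_{\mathrm c}$.

For $h<h_{\mathrm c}$, choose $h_1\in(h,h_{\mathrm c})$. On the compact set $\{\mu:I(\mu)\leq h_1\}$, the lower semicontinuous function $w(\bar\mu)$ is positive, so it has a minimum $w_1>0$. By Markov's inequality, any mixture feasible in Eq.~\eqref{eq:F} gives this set probability at least $1-h/h_1$. Thus $F(h)\geq w_1(1-h/h_1)>0$.

For the last statement, repeat the converse with one segment, a minimizing ensemble, and $R=h$.

\subsection{Proof of Corollary~\ref{cor:slow}}

For achievability, first read the mode label $j$, and then apply the protocol above to the posterior of $\rho_t^{(j)}$. The resulting operator $\sum_j|j\rangle\langle j|\otimes O_{t,j}$ is at most $\id$ and has nonpositive expectation on separable states, so it is a witness. The labels are independent of the drift. Equation~\eqref{eq:chain} and all constants are therefore unchanged.

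For the converse, divide the run into blocks of length $b$ and assign a fraction $a_i+o(1)$ of them to $\mu_i$. Fill the fewer than $b$ remaining rounds with a fixed state. Draw $\lfloor e^{R_ib}\rfloor$ words from $\mu_i^{\otimes m}$. Each word specifies a state~\eqref{eq:multiplex}. In each block assigned to $\mu_i$, the drift picks a fresh word and emits its state $b$ times. The entropy is again at most $hN$.

The $b$ labels in a block are distinct except with probability $b^2/m$. For fixed distinct labels, the words restricted to those positions form a random list as in Lemma~\ref{lem:hiding}. By averaging, some choice of words satisfies the conclusion of the lemma for all but a fraction $b^2/m+e^{-ab}$ of label sequences.

Conditioning on the labels, each block can then be replaced by copies of $(\id/m)\otimes\bar\mu_i$ at a cost $b^2/m+2e^{-ab}$ in total variation. The total cost is at most $Nb/m+2Ne^{-ab}\to0$. The comparison with an independent source proceeds as before.

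\section{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}

Let $\sigma_t=\E[\rho_t\mid k_1,\ldots,k_{t-1}]$. Consider the history-dependent source that computes $\sigma_t$ from the record and emits a random member of an optimal decomposition of it. Its conditional outcome probabilities are $\tr(\sigma_tE_k)$, so its record has exactly the same law as that of the stationary source. Validity for this source gives
\begin{align}
 \E[L_N]\leq\frac1N\sum_t\E[w(\sigma_t)]+\delta\leq\E[w(\sigma_\star)]+\delta,
\end{align}
where the last step uses stationarity and Jensen's inequality.

For the witness rule, let $M$ be the number of outcomes and fix integers $r$ and $B$. Use $O_t=0$ for $t\leq r$. Group later rounds by their $r$ preceding outcomes. Within each group, choose $O_t\in\mathcal O_B$ by online gradient ascent on the gains $X_t=\tr(\hat\rho_{k_t}O_t)$.

For any sequence of $n$ bounded linear gains, this algorithm earns within $O(B\sqrt n)$ of the best fixed element of $\mathcal O_B$~\cite{zinkevich2003}. The total shortfall over the $M^r$ groups is $O(B\sqrt{M^rN})$. Put $\sigma^{(r)}=\E[\rho_0\mid k_{-1},\ldots,k_{-r}]$. Comparing in each group with a witness attaining $w_B(\sigma^{(r)})$ gives
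\begin{align}
 \E[\bar X_N]\geq\Big(1-\frac rN\Big)\E[w_B(\sigma^{(r)})]-O\big(B\sqrt{M^r/N}\big).
\end{align}

Let $r$ and $B$ tend to infinity so slowly that the last term and all corrections in Eq.~\eqref{eq:azuma} vanish. This choice does not depend on the source. Martingale convergence gives $\sigma^{(r)}\to\sigma_\star$ almost surely. For each fixed $B_0$, continuity of $w_{B_0}$ then implies
\begin{align}
 \liminf_{N\to\infty}\E[L_N]\geq\E[w_{B_0}(\sigma_\star)].
\end{align}
Monotone convergence in $B_0$ proves the second statement.

If the entropy rate is at most $h$, then for any $h_1>h$ and large $N$ the first $N$ states form a drift of rate at most $h_1$. Theorem~\ref{thm:main} and the first statement give $\E[w(\sigma_\star)]\geq F(h_1)$. Letting $h_1\to h$ finishes the proof.

\section{Proofs for drifting local frames}
\label{app:frames}

\subsection{Random bases and random phases}

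Let $z$ be a standard complex Gaussian vector and define
\begin{align}
 \kappa(\tau)=\E\,\varphi(\langle z|\tau|z\rangle).
\end{align}
This function is convex and unitarily invariant, and $1-\gamma-\kappa$ is the subentropy~\cite{jozsa1994}.

Measuring $\tau$ in a Haar-random basis gives a unit vector $u$ with density $D\langle u|\tau|u\rangle$. The length and direction of $z$ are independent, so $\kappa(\tau)$ differs from $\E_u\varphi(D\langle u|\tau|u\rangle)$ by a constant independent of $\tau$. The information gained is therefore
\begin{align}
 \E_{\rho\sim\mu}\kappa(\rho)-\kappa(\bar\mu),
 \label{eq:haar}
\end{align}
and this is a lower bound on $I(\mu)$.

The variable $\langle z|\tau|z\rangle$ is a combination of independent unit exponentials, weighted by the eigenvalues of $\tau$. It has mean $1$, variance $\tr(\tau^2)$, and third central moment $2\tr(\tau^3)$. For $x\geq-1$,
\begin{align}
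 x+\frac{x^2}2-\frac{x^3}6\leq\varphi(1+x)\leq x+x^2.
 \label{eq:taylor}
\end{align}
For pure states, $\kappa=\int_0^\infty e^{-x}x\log x\,dx=1-\gamma$. Together with convexity, these facts give
\begin{align}
 \tfrac16\tr(\tau^2)\leq\kappa(\tau)\leq\min\{\tr(\tau^2),1-\gamma\}.
 \label{eq:kappa}
\end{align}

Next, let $\nu_d$ be the ensemble of states $d^{-1/2}\sum_je^{i\phi_j}|jj\rangle$ with independent uniform phases. Its average is separable. To bound $I(\nu_d)$, it suffices to consider rank-one effects. For these, the ratio $r_k$ in Eq.~\eqref{eq:info} has the form $|\sum_j\alpha_je^{i\phi_j}|^2$ with $\sum_j|\alpha_j|^2=1$.

For $x\geq y\geq0$ and $x>0$, the Fourier series of $\log|\sqrt x+\sqrt ye^{i\phi}|^2$ begins with $\log x+2\sqrt{y/x}\cos\phi$. Multiplying by $x+y+2\sqrt{xy}\cos\phi$, averaging, and using symmetry gives
\begin{align}
 &\E_\phi\,\varphi\big(|\sqrt x+\sqrt ye^{i\phi}|^2\big)\notag\\
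 &\qquad=(x+y)\log\max\{x,y\}+2\min\{x,y\}.
 \label{eq:circle}
\end{align}
When $x+y=1$, the maximum is $1-\log2$, attained at $x=y$.

The right side of Eq.~\eqref{eq:circle} is convex in $y$. Its derivative is $2+\log x$ for $y<x$, and continues as the increasing function $1+\log y+x/y$ for $y>x$. By Jensen's inequality, replacing one factor $e^{i\phi_j}$ by a standard complex Gaussian cannot decrease $\E\varphi(r_k)$. This is a form of the Gaussian comparison in Ref.~\cite{konig2001}. After all factors are replaced, $r_k$ is a unit exponential. Hence
\begin{align}
 I(\nu_2)\leq1-\log2,\qquad I(\nu_d)\leq1-\gamma.
 \label{eq:phases}
\end{align}
Mixing $\nu_d$ with a single state, for which $I=0$ and $w=1$, proves the upper bounds in Theorem~\ref{thm:bell} and Theorem~\ref{thm:frames}(ii).

\subsection{Proof of Theorem~\ref{thm:bell}}

In the magic basis, the maximally entangled two-qubit states are exactly the real unit vectors, up to a global phase~\cite{hill1997}. The states $\Phi_\phi$ form a great circle. Measure in a uniformly random real orthonormal basis, and put $K(\tau)=\E_u\varphi(4\langle u|\tau|u\rangle)$ with $u$ uniform on the real unit sphere. For an ensemble with average $\sigma$, the information gained is
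\begin{align}
 \beta(\sigma)=K(\Phi_0)-K(\sigma).
\end{align}
This function is concave, orthogonally invariant, and zero on pure states.

Its value on the spectrum $(\frac12,\frac12,0,0)$ is the information gained about $\nu_2$. Every real $u$ projects onto the plane of the great circle as a multiple of some $\Phi_\phi$. Equation~\eqref{eq:circle} thus applies with $x=y=\frac12$, and the value is $1-\log2$.

Let $\lambda_1\geq\cdots\geq\lambda_4$ be the eigenvalues of $\sigma$. If $\lambda_1\leq\frac12$, the spectrum is a convex combination of permutations of $(\frac12,\frac12,0,0)$. Otherwise, in terms of coordinate vectors $e_j$, it equals
\begin{align}
 (2\lambda_1-1)e_1+\sum_{j>1}2\lambda_j\,\frac{e_1+e_j}2.
\end{align}
Concavity gives $\beta(\sigma)\geq(1-\log2)\min\{1,2-2\lambda_1\}$.

A real leading eigenvector $\psi$ is maximally entangled, so $2|\psi\rangle\langle\psi|-\id$ is a witness. Thus $w(\sigma)\geq\max\{0,2\lambda_1-1\}$, and every ensemble satisfies
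\begin{align}
 I(\mu)\geq(1-\log2)\,[1-w(\bar\mu)].
\end{align}
Inserting this into Eq.~\eqref{eq:F} proves the lower bound.

On the states $\Phi_\phi$, the measurement above is equivalent to observing an angle $\alpha$ with density $1+\cos(\phi-\alpha)$ relative to the uniform distribution. The same observation results from measuring $\cos\alpha\,X+\sin\alpha\,Y$ on one qubit, with uniform $\alpha$, and $X$ on the other, and shifting $\alpha$ by $\pi$ if the outcomes differ. The IC POVM can also be local, which proves the last statement.

For Eq.~\eqref{eq:pauli}, note that a mixture of the $\Phi_\phi$ is separable exactly when $\E e^{i\phi}=0$. Only the settings $XX$, $YY$, $XY$, and $YX$ depend on $\phi$. For such a mixture, they give
\begin{align}
 I(\mu)=\tfrac29\,\E[\ell(\cos^2\phi)+\ell(\sin^2\phi)],
\end{align}
where
\begin{align}
 \ell(x)=\log2-H_2\Big(\frac{1+\sqrt x}2\Big)=\sum_{j\geq1}\frac{x^j}{2j(2j-1)}.
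\end{align}
Since $\ell$ is convex, $I(\mu)\geq\frac49\ell(\frac12)$. Equality holds for $\phi$ uniform on $\{\pi/4,5\pi/4\}$.

\subsection{Proof of Theorem~\ref{thm:frames}}

Every mixture $\sigma$ of states in $\mathcal S_\rho$ has maximally mixed marginals. Its expectation in a product vector is therefore at most $1/d$, and
\begin{align}
 \tr(\sigma\tau)\leq1/d\qquad\text{for all separable }\tau.
 \label{eq:overlap}
\end{align}

\emph{Part (i).} If $\bar\mu$ is separable, Eq.~\eqref{eq:overlap} gives $\tr(\bar\mu^2)\leq1/d$. The lower bound follows from Eqs.~\eqref{eq:haar} and~\eqref{eq:kappa}.

For the upper bound, let $\rho'$ be obtained from $\rho$ by independent Haar-random $U$ and $V$. Its average is $\id/D$, with $D=d^2$. The operator $\rho-\id/D$ lies in the tensor product of the two spaces of traceless operators. This space has dimension $(D-1)^2$ and is irreducible under local conjugation. The projection of any $|u\rangle\langle u|$ onto it has squared Hilbert--Schmidt norm at most $1-1/D$. Schur orthogonality gives
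\begin{align}
 \E\big(D\langle u|\rho'|u\rangle-1\big)^2
 &\leq\frac{D^2[\tr(\rho^2)-1/D](1-1/D)}{(D-1)^2}\notag\\
 &\leq\tr(\rho^2).
\end{align}
By Eqs.~\eqref{eq:info} and~\eqref{eq:taylor}, this ensemble has accessible information at most $\tr(\rho^2)$.

\emph{Part (ii).} Write $\bar\mu=(1-w)\sigma_{\mathrm s}+w\tau$ with $w=w(\bar\mu)$ and $\sigma_{\mathrm s}$ separable. Equation~\eqref{eq:overlap} implies
\begin{align}
 (1-w)\tr(\sigma_{\mathrm s}^2)\leq\tr(\bar\mu\sigma_{\mathrm s})\leq1/d.
\end{align}
Convexity and Eq.~\eqref{eq:kappa} give $\kappa(\bar\mu)\leq1/d+w(1-\gamma)$. Hence, by Eq.~\eqref{eq:haar},
\begin{align}
 I(\mu)\geq(1-\gamma)(1-w)-1/d,
\end{align}
which proves the lower bound. The upper bound was obtained from Eq.~\eqref{eq:phases}.

\emph{Part (iii).} Let $\Omega=\E[\rho_1\otimes\cdots\otimes\rho_N]$ be the average state under the drift law. Store all systems, measure in an eigenbasis of $\Omega$, and let $x$ be the eigenvalue found. Output
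\begin{align}
 L_N=\max\Big\{0,\,1-\frac{\log(1/x)+\log(1/\delta)}{N\log d}\Big\}.
\end{align}

No outcome exists before the end of the run. Conditional on its own variables, any history-dependent source therefore emits a product state with $N(1-f_N)$ separable factors. Equation~\eqref{eq:overlap} bounds the conditional mean of $x$ by $d^{-N(1-f_N)}$, and Markov's inequality proves Eq.~\eqref{eq:valid}.

Under the drift, $\E\log(1/x)=S(\Omega)\leq N[h+S(\rho)]$, which gives the lower bound.

For pure $\rho$, choose uniformly among the $d$ states $d^{-1/2}\sum_je^{2\pi ijl/d}|jj\rangle$, with $0\leq l<d$. Do so independently in $\min\{N,\lfloor hN/\log d\rfloor\}$ rounds, and emit a fixed state in the others. In each random round, the average state is separable. No measurement distinguishes this drift from the source that emits that separable average in those rounds, which gives the matching upper bound.

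\subsection{Proof of Theorem~\ref{thm:finite}}

Let $u_t$ be the vector observed in round $t$, and let $\sigma_t$ be the posterior mean of $|\psi_t\rangle\langle\psi_t|$ given $u_{<t}$. Let $\Pi_t$ be its spectral projector for eigenvalues at least $\theta$. Since $\Pi_t\leq\sigma_t/\theta$, the operator $O_t=\Pi_t-(\epsilon/\theta)\id$ is a witness. On records where the posterior is undefined, set $\Pi_t=0$.

We first compute the relative entropy between the outcome distributions of two pure states $\psi$ and $\tilde\psi$ with squared overlap $q$. Put $z_1=\langle z|\psi\rangle$ and $z_2=\langle z|\tilde\psi\rangle$. We have $\E[|z_1|^2\mid z_2]=q|z_2|^2+1-q$ and $\E\log|z_2|^2=-\gamma$. The relative entropy is therefore
\begin{align}
 \E\Big[|z_1|^2\log\frac{|z_1|^2}{|z_2|^2}\Big]=(1-\gamma)-(q-\gamma)=1-q.
\end{align}

Conditional on $Z$, the information that the record carries about the trajectory is at most the mean relative entropy to the record of $\tilde\psi_1,\ldots,\tilde\psi_N$, which is at most $N\Delta$. The total information is thus at most $N(h+\Delta)$. The chain rule and Eq.~\eqref{eq:haar} give
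\begin{align}
 \sum_t\big(1-\gamma-\E[\kappa(\sigma_t)]\big)\leq N(h+\Delta).
\end{align}

Split $\sigma_t$ into its parts inside and outside the range of $\Pi_t$. Convexity and Eq.~\eqref{eq:kappa} give
\begin{align}
 \kappa(\sigma_t)\leq(1-\gamma)\tr(\sigma_t\Pi_t)+\theta.
\end{align}
The trajectory average $\bar o_N=N^{-1}\sum_t\tr(\rho_tO_t)$ therefore satisfies
\begin{align}
 \E[\bar o_N]\geq1-\frac{h+\Delta+\theta}{1-\gamma}-\frac\epsilon\theta.
 \label{eq:gain}
\end{align}

The shadow estimator of the traceless part of $O_t$ has conditional second moment at most $3\tr\Pi_t\leq3/\theta$~\cite{huang2020}. Theorem~1 of Ref.~\cite{zambrano2026} applies to conditionally unbiased estimators with second moments at most $s^2$. It states that their soft-truncated mean is within $\sqrt{2s^2\log(2/\delta)/N}$ of the trajectory average with probability at least $1-\delta$, for every history-dependent source.

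Add the known identity components to this mean, subtract the radius $r=\sqrt{6\log(2/\delta)/(\theta N)}$, and clip to $[0,1]$. The result is a certificate, and $L_N\geq\bar o_N-2r$ with probability at least $1-\delta$. Since $\bar o_N\leq1$, we obtain $\E[L_N]\geq\E[\bar o_N]-2r-\delta$. Together with Eq.~\eqref{eq:gain}, this proves the theorem.

\end{document}
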